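# On the Exact Range of Overall Disparity Given the Maximal Local Disparity

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal local disparity $\mathrm{MCDP}(\epsilon)$ of Jin, Li and Feng (2024) measures how far a classifier is from demographic parity. Their main theorem uses it to bound the area between the groups' CDF curves (ABCC). That bound has two shortcomings: (i) it is *never attained* when $\mathrm{MCDP}(\epsilon)>0$, and (ii) it requires a *Lipschitz* disparity. We determine the exact set of attainable pairs $(\mathrm{MCDP}(\epsilon),\mathrm{ABCC})$ for every radius, every Lipschitz constant and every bound on the total variation distance. We then drop the Lipschitz hypothesis and prove a sharp inequality for all convex transport costs and any number of groups. Finally, we characterize the possible curves $\epsilon\mapsto\mathrm{MCDP}(\epsilon)$ and show that several radii together can give a stronger guarantee than any one of them.

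## 1. Introduction

Classifier scores drive decisions on credit, hiring and bail, often through a threshold chosen after training. Demographic parity therefore asks that all groups have the same score distribution. The ABCC metric (Han et al., 2023) measures the **overall** violation by averaging the gap between two group CDFs over all thresholds. The metric $\mathrm{MCDP}(\epsilon)$ (Jin et al., 2024) measures the **local** violation as the largest gap that persists throughout an $\epsilon$-neighborhood.

Because $\mathrm{MCDP}(\epsilon)$ ignores narrow spikes, an auditor needs to know how much overall disparity it can hide. Jin et al. (2024, Theorem 3.1) give an upper bound when the gap is $L$-Lipschitz. For $L=1$, $\epsilon=0.05$ and $\mathrm{MCDP}(\epsilon)=0.5$, it reads $\mathrm{ABCC}\le0.525$. We show that the possible values in this case form exactly the interval $[0.15,\,0.3875]$, and we find the corresponding interval for all parameters.

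Our results are the following.

- **Exact range.** We give a necessary and sufficient condition for a pair $(\mathrm{MCDP}(\epsilon),\mathrm{ABCC})$ to occur (Theorem 3.1). It yields a closed-form improvement of the earlier bound and all of that bound's equality cases (Corollary 3.2).
- **No regularity, any number of groups.** For arbitrary score distributions, $\mathrm{MCDP}(\epsilon)$ sharply controls ABCC and every Wasserstein distance $W_p$, $1\le p<\infty$, with no dependence on the number of groups (Theorem 3.3).
- **Several radii.** We characterize $\mathrm{MCDP}(\epsilon)$ as a function of $\epsilon$ and bound ABCC on both sides from its values at several radii (Theorem 3.4).

## 2. Preliminaries

### 2.1 Measurements of Demographic Parity

Let $P_a$ be the law on $[0,1]$ of the score in group $a$, and let $F_a(y)=P_a([0,y])$. For two groups put $\Delta F=|F_0-F_1|$. We call $I_\epsilon(y)=[y-\epsilon,y+\epsilon]\cap[0,1]$ a *window*. The two metrics are
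$$\mathrm{ABCC}=\int_0^1\Delta F(y)\,dy,\qquad \mathrm{MCDP}(\epsilon)=\sup_{y\in[0,1]}\ \inf_{z\in I_\epsilon(y)}\Delta F(z).$$
Both extrema are attained when $\Delta F$ is continuous.

We write $s_+=\max\{s,0\}$ and $\mathrm{TV}=\sup_S|P_0(S)-P_1(S)|$. The quantity $W_p(P_0,P_1)^p$ is the least value of $\mathbb E|Y_0-Y_1|^p$ over couplings with $Y_a\sim P_a$.

For $L>0$ and $\rho\in(0,1]$, let $\mathcal C(L,\rho)$ be the class of pairs $(P_0,P_1)$ for which $\Delta F$ is $L$-Lipschitz on $[0,1]$ and $\mathrm{TV}\le\rho$. The second condition is void when $\rho=1$, so $\mathcal C(L,1)$ is precisely the class studied by Jin et al.

### 2.2 Discussions about the Previous Bound

With $m=\mathrm{MCDP}(\epsilon)$, Property ⑤ in Theorem 3.1 of Jin et al. (2024) states that, on $\mathcal C(L,1)$,
$$\mathrm{ABCC}\le J(m):=\begin{cases}m+\epsilon L/2,& L\le2,\\ m+2\epsilon(1-1/L),&L>2.\end{cases}\tag{1}$$
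We know of no later improvement.

**Drawbacks in tightness.** Bound (1) is obtained by lowering $\Delta F$ by $m$ and applying the case $m=0$. This gives the part of the graph above height $m$ the whole interval and all the probability mass. However, $\Delta F$ must also descend from $m$ to $0$, which takes length at least $m/L$ and mass at least $m$.

**Drawbacks in scope.** The hypothesis excludes discrete scores and empirical CDFs unless the two groups coincide. The bound is also one-sided, and it concerns only two groups and one radius.

## 3. The Proposed Bounds

This section states the results. Their proofs are in Appendix A.

### 3.1 The Exact Range of ABCC

Fix $\epsilon\in(0,1)$, $L>0$ and $\rho\in(0,1]$. For $0\le m\le\min\{\rho,L(1-\epsilon)\}$, write
$$\ell=1-\frac mL=2\epsilon k+r,\qquad k\in\mathbb Z_{\ge0},\quad 0\le r<2\epsilon .$$
For $\alpha\in[0,r]$ define
$$H(\alpha)=\min_{\lambda\ge0}\Big\{\lambda(\rho-m)+\frac L4\big[k(2\epsilon-\lambda)_+^2+2(\alpha-\lambda)_+^2+(r-\alpha-\lambda)_+^2\big]\Big\}.$$
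The minimum is attained at the least $\lambda\ge0$ satisfying the piecewise linear inequality
$$k(2\epsilon-\lambda)_++2(\alpha-\lambda)_++(r-\alpha-\lambda)_+\le 2(\rho-m)/L.\tag{2}$$
Put
$$U(m)=m-\frac{m^2}{2L}+\max\big\{H(0),\,H(\min\{r,\epsilon\})\big\}.$$

**Theorem 3.1 (Exact range).** *Some pair in $\mathcal C(L,\rho)$ has $\mathrm{MCDP}(\epsilon)=m$ and $\mathrm{ABCC}=A$ if and only if*
$$0\le m\le\min\{\rho,L(1-\epsilon)\}\qquad\text{and}\qquad \epsilon m+\frac{m^2}{2L}\le A\le U(m).$$

**Corollary 3.2 (Closed form and comparison).** *For $m$ in this range, let $u=\min\{\rho-m,(L-m)/2\}$ and*
$$B(m)=m-\frac{m^2}{2L}+2\epsilon u\Big(1-\frac{u}{L-m}\Big).$$
*Then:*

① *$B(m)-L\epsilon^2/4\le U(m)\le B(m)$, and $U(m)=B(m)$ when $r=0$.*

② *$B(m)\le J(m)-m^2/(2L)$.*

③ *For $\rho=1$, bound (1) is attained if and only if $m=0$ and either $1/\epsilon$ is an even integer, or $1/\epsilon$ is an odd integer and $L(1+\epsilon)\le2$.*

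**Remarks.** Theorem 3.1 is an equivalence, so no bound in terms of $(m,\epsilon,L,\rho)$ can improve on it. By ②, the gain over (1) for $m>0$ persists as $\epsilon\to0$.

The maximizing disparity is a row of trapezoids on a base of height $m$, possibly starting with a half-trapezoid of width $\alpha$ at $0$. Both entries of the maximum in $U$ are needed. For instance, if $r>\epsilon$ and (2) holds at $\lambda=0$ for both, then $H(0)>H(\epsilon)$ exactly when $r>3\epsilon/2$.

### 3.2 Removing the Lipschitz Hypothesis

Now let $(P_a)$ be any family of laws on $[0,1]$. The index set may be infinite, as for a continuous attribute. We say that the family has *spread at most $\rho$* if some nonnegative measure $\nu$ of mass $1-\rho$ satisfies $\nu\le P_a$ for all $a$. This always holds for $\rho=1$. For two groups it is equivalent to $\mathrm{TV}\le\rho$.

**Theorem 3.3 (Arbitrary distributions and groups).** *Let $0<\epsilon<1/2$ and $0\le m\le\rho$. Suppose that the family has spread at most $\rho$ and that every two groups have $\mathrm{MCDP}(\epsilon)\le m$. Then there is a coupling $Y_a\sim P_a$ whose range $R=\sup_aY_a-\inf_aY_a$ satisfies*
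$$\mathbb E\,c(R)\le m\,c(1)+(\rho-m)\,c(2\epsilon)\tag{3}$$
*for every convex nondecreasing $c$ on $[0,1]$ with $c(0)=0$. Consequently, for $1\le p<\infty$:*

① *$\int_0^1(\sup_aF_a-\inf_aF_a)\,dy\le m+2\epsilon(\rho-m)$.*

② *$W_p(P_a,P_b)^p\le m+(2\epsilon)^p(\rho-m)$ for all $a,b$.*

③ *There is a law $P^*$ with $\sup_aW_p(P_a,P^*)^p\le2^{-p}\big[m+(2\epsilon)^p(\rho-m)\big]$.*

*All four bounds are best possible for every $(\epsilon,m,\rho)$, already for two groups.*

**Remarks.** For two groups and $\rho=1$, Property ① gives
$$\mathrm{ABCC}\le \mathrm{MCDP}(\epsilon)+2\epsilon\,\big(1-\mathrm{MCDP}(\epsilon)\big)$$
with no assumption on the distributions. In particular, it holds for empirical CDFs. Property ③ bounds how far the scores must be moved to reach exact demographic parity.

### 3.3 Combining Several Radii

Jin et al. observe that $\mathrm{MCDP}(\epsilon)$ decreases with $\epsilon$, and they advise reporting several radii. The next theorem describes what such a report can contain and what it implies.

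**Theorem 3.4 (Properties of the MCDP curve).**

① *A function $M$ on $[0,1]$ is the curve $\epsilon\mapsto\mathrm{MCDP}(\epsilon)$ of a pair in $\mathcal C(L,\rho)$ if and only if it is nonincreasing and $L$-Lipschitz, with $M(0)\le\rho$ and $M(1)=0$.*

② *For each such $M$, the least ABCC among pairs in $\mathcal C(L,\rho)$ with curve $M$ is $\int_0^1M(\epsilon)\,d\epsilon$.*

③ *Let $1>\epsilon_1>\dots>\epsilon_K>0$, and let $m_j=M(\epsilon_j)$ for such an $M$. Define*
$$\ell_1=1-\frac{m_1}L,\qquad \ell_{j+1}=\ell_j\Big(1-\frac{m_{j+1}-m_j}{L\epsilon_j}\Big)\ \ (j<K),\qquad \ell_{K+1}=0,$$
$$n_j=\frac{\ell_j}{2\epsilon_j},\qquad \ell_*=\Big(\ell_1-\frac{2(\rho-m_1)}L\Big)_+,\qquad b_j=\max\{\ell_j,\ell_*\}.$$
*Every pair in $\mathcal C(L,\rho)$ with $\mathrm{MCDP}(\epsilon_j)\le m_j$ for all $j$ satisfies*
$$\mathrm{ABCC}\le m_1-\frac{m_1^2}{2L}+\frac L4\sum_{j=1}^K\frac{b_j^2-b_{j+1}^2}{n_j}.\tag{4}$$
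*If the $n_j$ are integers and each divides the next, some such pair attains equality.*

**Remarks.** For $K=1$, the right side of (4) is $B(m_1)$. We do not claim that (4) is sharp without the divisibility condition.

## 4. Numerical Comparison

The table evaluates the formulas above. It involves no data.

| $\epsilon$ | $L$ | $\rho$ | $m$ | Previous bound $J$ | Closed form $B$ | Exact range of ABCC |
|---|---|---|---|---|---|---|
| 0.05 | 1 | 1 | 0.5 | 0.525 | 0.3875 | $[0.15,\ 0.3875]$ |
| 0.05 | 2 | 1 | 0.2 | 0.25 | 0.2344… | $[0.02,\ 0.2344\ldots]$ |
| 0.1 | 4 | 1 | 0.8 | 0.95 | 0.7575 | $[0.16,\ 0.7575]$ |
| 0.1 | 10 | 0.2 | 0 | 0.18 | 0.0392 | $[0,\ 0.0392]$ |
| 0.2 | 1 | 1 | 0.1 | 0.2 | 0.185 | $[0.025,\ 0.18]$ |

**Effect of a second radius.** Take $L=\rho=1$, $\mathrm{MCDP}(0.5)=0$ and $\mathrm{MCDP}(0.2)=0.1$. Used separately, these values give the optimal bounds $0.25$ and $0.18$. Used together they give $(n_1,n_2)=(1,2)$, and (4) yields $0.17$.

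## 5. Related Work

**Fairness Metrics.** Han et al. (2023) proposed ABCC, together with a density version that equals $2\,\mathrm{TV}$. The closest work to ours is Jin et al. (2024). For $m=0$ they bound each excursion of $\Delta F$ by a trapezoid and set up a program in the widths and heights. We take both ideas from them. Our additions are the exact accounting for $m>0$, the global solution of this nonconcave program, and the matching constructions. Shi et al. (2025) use the case $\epsilon=0$ as an evaluation metric. Charpentier et al. (2026) study a different localization, in which parity is imposed at finitely many thresholds.

**Comparison of Probability Metrics.** Gibbs and Su (2002) survey inequalities between probability metrics, and Pagès and Panloup (2026) compare $W_p$ with Kolmogorov-type distances. Harremoës and Vajda (2011) study exact joint ranges for $f$-divergences.

Theorem 3.3 passes through a shifted-CDF condition, of the kind measured by the Lévy gauge of Amann et al. (2023). Integrating such a condition to bound $W_1$ is classical, as is the rectangle argument behind our lower bounds (Bobkov et al., 2015, Propositions A.1.1–A.1.2). The two-group case of Theorem 3.3① adapts that method. The quantile coupling and the expression of convex costs through shifted CDFs are also standard (Bobkov and Ledoux, 2019). Repairing scores by transport to a common law appears in Chzhen et al. (2020).

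## 6. Conclusions and Future Work

We have found all values of ABCC compatible with a given $\mathrm{MCDP}(\epsilon)$ under a Lipschitz condition, and sharp transport bounds without that condition. Two questions remain open here: the exact maximum of ABCC for arbitrary lists of radii, and the exact maximum of $W_p$ for $p>1$ and finite $L$.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.1

We need four lemmas. For a Lipschitz function $g$ on $[0,1]$, let $V(g)=\int_0^1(-g')_+$ be its total descent. Call $g$ *admissible* if it is nonnegative and $L$-Lipschitz, with $g(1)=0$ and $V(g)\le\rho$. The admissible functions form a convex set.

**Lemma A.1 (Realizability).** *A function $g$ equals $\Delta F$ for some pair in $\mathcal C(L,\rho)$ if and only if it is admissible.*

*Proof.* Let $g=\Delta F$ and $\sigma=P_0-P_1$. Then $g(0)=|\sigma|(\{0\})$ and $|g(z)-g(y)|\le|\sigma|((y,z])$ for $y<z$. Hence
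$$g(0)+\int_0^1|g'|\le|\sigma|([0,1])\le2\rho.$$
Subtracting $g(0)+\int_0^1g'=g(1)=0$ gives $V(g)\le\rho$.

Conversely, let $g$ be admissible. Then $V(g)=g(0)+\int_0^1(g')_+$, so
$$P_0=g(0)\,\delta_0+\big[(g')_++1-V(g)\big]dy,\qquad P_1=\big[(-g')_++1-V(g)\big]dy$$
are probability measures. They satisfy $F_0-F_1=g$ and $\mathrm{TV}=V(g)$. ∎

**Lemma A.2 (One excursion).** *Let $g$ be admissible with $\mathrm{MCDP}(\epsilon)\le m$. Let $E$ be a connected component of $\{g>m\}$, with length $x$ and height $h=\max_Eg-m$.*

*(i) If $0\in E$, then $x\le\epsilon$ and $\int_E(g-m)\le xh-h^2/(2L)$.*

*(ii) Otherwise, $x\le2\epsilon$ and $\int_E(g-m)\le xh-h^2/L$.*

*Proof.* The set $E$ is relatively open in $[0,1]$ and omits $1$. It contains no window, since the minimum of $g$ on that window would exceed $m$.

In case (i), $E=[0,x)$, so $x\le\epsilon$ and $g(x)=m$. Thus $g(y)-m\le\min\{h,L(x-y)\}$ on $E$, and $h\le Lx$.

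In case (ii), $E=(z,z+x)$, so $x\le2\epsilon$ and $g=m$ at both endpoints. Thus $g(y)-m\le\min\{h,L(y-z),L(z+x-y)\}$ on $E$, and $h\le Lx/2$.

Integrating these two majorants gives the claims. ∎

Fix $m\in[0,\min\{\rho,L(1-\epsilon)\}]$, so that $\ell\ge\epsilon$, and let $v=\rho-m$. Put $\kappa_0=2$ and $\kappa_i=1$ for $i\ge1$. For nonnegative widths $\mathbf x=(x_0;x_1,\dots,x_n)$ define
$$G(\mathbf x)=\max\Big\{\sum_i\Big(x_ih_i-\frac{h_i^2}{\kappa_iL}\Big):\ h_i\ge0,\ \sum_ih_i\le v\Big\},$$
$$D_{\mathbf x}(\lambda)=\lambda v+\frac L4\sum_i\kappa_i(x_i-\lambda)_+^2 .$$

**Lemma A.3 (Optimal heights).** *The function $G$ is convex and coordinatewise nondecreasing, and $G(\mathbf x)=\min_{\lambda\ge0}D_{\mathbf x}(\lambda)$. Some maximizer satisfies $h_i\le\kappa_iLx_i/2$ for all $i$.*

*Proof.* The function $G$ is a maximum of nondecreasing affine functions of $\mathbf x$, over a set that does not depend on $\mathbf x$. This gives convexity and monotonicity.

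The rest is the standard water-filling argument (Boyd and Vandenberghe, 2004). For feasible $h$ and $\lambda\ge0$,
$$\sum_i\Big(x_ih_i-\frac{h_i^2}{\kappa_iL}\Big)\le\lambda v+\sum_i\Big((x_i-\lambda)h_i-\frac{h_i^2}{\kappa_iL}\Big)\le D_{\mathbf x}(\lambda).$$
The second inequality is tight for $h_i=\kappa_iL(x_i-\lambda)_+/2$. Take the least $\lambda\ge0$ for which these heights are feasible. Then $\lambda=0$ or $\sum_ih_i=v$, so the first inequality is tight as well. ∎

By this formula, $G$ is unchanged when $x_1,\dots,x_n$ are permuted or zeros are appended. Write
$$\mathbf x(\alpha)=(\alpha;\,\underbrace{2\epsilon,\dots,2\epsilon}_{k},\,r-\alpha).$$
Then $G(\mathbf x(\alpha))=H(\alpha)$, and the choice of $\lambda$ in the proof is the one described in (2).

**Lemma A.4 (Optimal widths).** *If $x_0\le\epsilon$, $x_i\le2\epsilon$ for $i\ge1$, and $\sum_ix_i\le\ell$, then $G(\mathbf x)\le\max\{H(0),H(\min\{r,\epsilon\})\}$.*

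*Proof.* Append zeros until $2\epsilon n\ge\ell$. Then increase coordinates within their bounds until their sum is $\ell$. This does not decrease $G$.

By convexity, it suffices to treat the vertices of the polytope
$$\big([0,\epsilon]\times[0,2\epsilon]^n\big)\cap\Big\{\sum_ix_i=\ell\Big\}.$$
At a vertex, at most one coordinate lies strictly between its bounds, since two such coordinates could be perturbed in opposite directions. Up to permutations and zeros, there are four cases.

1. If $x_0=0$, the vertex is $\mathbf x(0)$.
2. If $0<x_0<\epsilon$, every other coordinate is $0$ or $2\epsilon$. Then $x_0=r<\epsilon$, and the vertex is $\mathbf x(r)$.
3. If $x_0=\epsilon$ and $r\ge\epsilon$, the vertex is $\mathbf x(\epsilon)$.
4. If $x_0=\epsilon$ and $r<\epsilon$, then $k\ge1$. The vertex is $\mathbf x'=(\epsilon;2\epsilon,\dots,2\epsilon,\epsilon+r)$, with $k-1$ entries equal to $2\epsilon$.

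The first three cases give $H(0)$ or $H(\min\{r,\epsilon\})$. In the fourth, for every $\lambda\ge0$,
$$D_{\mathbf x(r)}(\lambda)-D_{\mathbf x'}(\lambda)=\frac L2\int_r^\epsilon\big[(s+\epsilon-\lambda)_+-2(s-\lambda)_+\big]\,ds\ge0,$$
because $2(s-\lambda)\le s+\epsilon-\lambda$ for $s\le\epsilon$. Hence $G(\mathbf x')\le H(r)$. ∎

**Necessity in Theorem 3.1.** Let $g$ be admissible with $\mathrm{MCDP}(\epsilon)=m$. Then $m\le\max g\le V(g)\le\rho$.

Suppose $m>0$, and take a window $I_\epsilon(y)$ on which $g\ge m$. It omits $1$, so it contains $[y,y+\epsilon]$. For $z\ge y+\epsilon$ we have $g(z)\ge m-L(z-y-\epsilon)$. Taking $z=1$ gives $y+\epsilon+m/L\le1$, so $m\le L(1-\epsilon)$. Integrating over $[y,\,y+\epsilon+m/L]$ gives $\int g\ge\epsilon m+m^2/(2L)$. Both conclusions are trivial when $m=0$.

For the upper bound, $g(y)\le L(1-y)$ implies
$$\int_0^1\min\{g,m\}\le m-\frac{m^2}{2L},\qquad \{g>m\}\subset\Big[0,\,1-\frac mL\Big).\tag{5}$$
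At almost every point, one of $\min\{g,m\}$ and $(g-m)_+$ has zero derivative. Therefore
$$V(g)=V(\min\{g,m\})+V((g-m)_+).$$
The first term is at least $m$. The second is at least the sum of the heights of the components of $\{g>m\}$, because $(g-m)_+$ descends to zero at the right end of each one. So these heights sum to at most $v$.

Take finitely many components. Give index $0$ to the one containing $0$, and put $x_0=h_0=0$ if there is none among them. By (5) and Lemmas A.2 and A.4, the integral of $g-m$ over their union is at most $\max\{H(0),H(\min\{r,\epsilon\})\}$. Exhausting the countably many components and adding the first bound in (5) gives $\int g\le U(m)$.

**Sufficiency in Theorem 3.1.** Choose $\alpha\in\{0,\min\{r,\epsilon\}\}$ maximizing $H$, and let $h$ be the maximizer from Lemma A.3 for $\mathbf x=\mathbf x(\alpha)$. Divide $[0,\ell]$ from left to right into intervals of lengths $x_0,x_1,\dots$, and define
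$$g_+(y)=\begin{cases}m+\min\{h_0,L(x_0-y)\}&\text{on }[0,x_0],\\ m+\min\{h_i,L(y-z),L(z+x_i-y)\}&\text{on the $i$-th interval }[z,z+x_i],\ i\ge1,\\ L(1-y)&\text{on }[\ell,1].\end{cases}$$
Since $h_i\le\kappa_iLx_i/2$, each piece reaches height $m+h_i$. Thus $V(g_+)=m+\sum_ih_i\le\rho$, so $g_+$ is admissible, and $\int g_+=U(m)$.

We have $g_+\le m$ on $[\ell,1]$ and at the right endpoint of each interval. The first of these endpoints is at most $\epsilon$, and consecutive ones are at most $2\epsilon$ apart. So every window contains a point where $g_+\le m$.

Next put $g_-(y)=\min\{m,(m-L(y-\epsilon))_+\}$. Since $m\le L(1-\epsilon)$, this function is admissible and
$$g_-(y)\le\min\{m,L(1-y)\}\le g_+(y).$$
It equals $m$ on $I_\epsilon(0)$, and $\int g_-=\epsilon m+m^2/(2L)$.

Every convex combination of $g_-$ and $g_+$ is admissible and lies between them, so it has $\mathrm{MCDP}(\epsilon)=m$. The integrals of these combinations fill the stated interval. Lemma A.1 supplies the distributions. ∎

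### A.2 Proof of Corollary 3.2

① Each $D_{\mathbf x(\alpha)}$ is nondecreasing on $[2\epsilon,\infty)$, so we may restrict to $\lambda\in[0,2\epsilon]$. For such $\lambda$,
$$(x-\lambda)_+^2\le\Big(\frac x{2\epsilon}\Big)^2(2\epsilon-\lambda)^2\le\frac x{2\epsilon}(2\epsilon-\lambda)^2\qquad(0\le x\le2\epsilon),\tag{6}$$
$$2(x-\lambda)_+^2\le\tfrac12(2x-\lambda)_+^2\le\frac x{2\epsilon}(2\epsilon-\lambda)^2\qquad(0\le x\le\epsilon).\tag{7}$$
Summing over the coordinates gives, for both values of $\alpha$,
$$D_{\mathbf x(\alpha)}(\lambda)\le\bar D(\lambda):=\lambda v+\frac{L\ell}{8\epsilon}(2\epsilon-\lambda)^2 .$$
The minimum of $\bar D$ on $[0,2\epsilon]$ is attained at $\lambda_0=2\epsilon\big(1-2u/(L\ell)\big)$ and equals $2\epsilon u\big(1-u/(L\ell)\big)$. As $L\ell=L-m$, this proves $U\le B$.

For the reverse estimate, put $\eta=r/(2\epsilon)$ and $s=\lambda/(2\epsilon)$. Then
$$\bar D(\lambda)-D_{\mathbf x(0)}(\lambda)=L\epsilon^2\big[\eta(1-s)^2-(\eta-s)_+^2\big].$$
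The bracket equals $(1-\eta)(\eta-s^2)$ for $s\le\eta$, and it is at most $\eta(1-\eta)^2$ for $s>\eta$. Hence $B-U\le L\epsilon^2\eta(1-\eta)$. This is at most $L\epsilon^2/4$, and it vanishes when $r=0$.

② The function $\phi(s)=s(1-s/L)$ increases on $[0,L/2]$, and $J(m)=m+2\epsilon\,\phi(\min\{1,L/2\})$. The claim follows from
$$u\Big(1-\frac u{L-m}\Big)\le\phi(u)\le\phi(\min\{1,L/2\}).$$

③ By ① and ②, equality in (1) requires $m=0$. In that case $B=J$, $\ell=1$ and $\lambda_0<2\epsilon$. We have $U=B$ exactly when, for one of the two values of $\alpha$, the point $\lambda_0$ minimizes $D_{\mathbf x(\alpha)}$ and $D_{\mathbf x(\alpha)}(\lambda_0)=\bar D(\lambda_0)$.

At $\lambda_0$, the two ends of (6) agree only for $x\in\{0,2\epsilon\}$. The two ends of (7) agree only for $x=0$, or for $x=\epsilon$ with $\lambda_0=0$. This leaves two cases.

- If $r=0$, then $1/\epsilon$ is even, and equality holds by ①.
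- If $r=\alpha=\epsilon$ and $\lambda_0=0$, then $1/\epsilon$ is odd. The point $0$ minimizes the convex function $D_{\mathbf x(\epsilon)}$ exactly when its derivative there, $1-L(1+\epsilon)/2$, is nonnegative. This condition implies $L\le2$, so it also guarantees $\lambda_0=0$. ∎

### A.3 Proof of Theorem 3.3

**The coupling.** Put $\tilde F_a(y)=(P_a-\nu)([0,y])$, so that $\tilde F_a-\tilde F_b=F_a-F_b$. For $q\in(0,\rho]$ let
$$Q_a(q)=\min\{y\in[0,1]:\tilde F_a(y)\ge q\}.$$
Then $Q_a(q)\le y$ if and only if $q\le\tilde F_a(y)$. For $q\in(\rho,1)$ let $Q_a(q)=\min\{y:\nu([0,y])\ge q-\rho\}$, which does not depend on $a$.

If $\xi$ is uniform on $(0,1)$, then $Y_a=Q_a(\xi)$ has law $P_a$. The functions $Q^-=\inf_aQ_a$ and $Q^+=\sup_aQ_a$ are monotone on each of the two pieces. So $R$ is measurable, and $\mathbb P(R>0)\le\rho$.

**The main estimate.** For $y\in[0,1-2\epsilon]$ let
$$S_y=\{q\in(0,\rho]:\ Q^-(q)<y,\ \ Q^+(q)>y+2\epsilon\}.$$
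Suppose $q<q'$ both lie in $S_y$. There are groups $a,b$ with $Q_a(q')<y$ and $Q_b(q)>y+2\epsilon$. By monotonicity of the CDFs,
$$q'-q\le\tilde F_a(y)-\tilde F_b(y+2\epsilon)\le\inf_{z\in[y,y+2\epsilon]}\big(F_a(z)-F_b(z)\big)\le m .$$
So $S_y$ has Lebesgue measure at most $m$, and Fubini's theorem gives
$$\mathbb E(R-2\epsilon)_+=\int_0^{1-2\epsilon}\mathbb P(\xi\in S_y)\,dy\le(1-2\epsilon)m .$$
Since $c$ is convex and nondecreasing with $c(0)=0$,
$$c(R)\le c(2\epsilon)\,\mathbb I(R>0)+\frac{c(1)-c(2\epsilon)}{1-2\epsilon}\,(R-2\epsilon)_+ .$$
Taking expectations proves (3).

**Consequences.** For ①, integrate the inequality
$$\sup_aF_a(y)-\inf_aF_a(y)\le\mathbb P\big(Q^-(\xi)\le y<Q^+(\xi)\big)$$
over $y$ and use $c(s)=s$. For ②, use $|Y_a-Y_b|\le R$ and $c(s)=s^p$. For ③, let $P^*$ be the law of $(Q^-(\xi)+Q^+(\xi))/2$, which is within $R/2$ of every $Y_a$.

**Sharpness.** Take
$$P_0=m\,\delta_0+(\rho-m)\,\delta_{1-2\epsilon}+(1-\rho)\,\delta_1,\qquad P_1=\delta_1 .$$
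This pair has spread at most $\rho$. Its disparity equals $m$ on $[0,1-2\epsilon)$, equals $\rho$ on $[1-2\epsilon,1)$, and vanishes at $1$. Every window meets $[0,1-2\epsilon)$ or contains $1$, and $\Delta F\ge m$ on $I_\epsilon(0)$. Hence $\mathrm{MCDP}(\epsilon)=m$.

The pair has only one coupling, and it gives equality in (3), ① and ②. By the triangle inequality, every $P^*$ satisfies $\max_aW_p(P_a,P^*)\ge W_p(P_0,P_1)/2$. So ③ is sharp as well. ∎

### A.4 Proof of Theorem 3.4

Write $g=\Delta F$, and let $\mu(t)$ be the Lebesgue measure of $\{g>t\}$.

① Let $M$ be the curve of $g$. For $\epsilon<\epsilon'$ we have $I_\epsilon(y)\subset I_{\epsilon'}(y)$, and each point of the larger window is within $\epsilon'-\epsilon$ of the smaller one. Hence
$$0\le M(\epsilon)-M(\epsilon')\le L(\epsilon'-\epsilon).$$
Also $M(0)=\max g\le\rho$ and $M(1)=\min g=0$.

Conversely, if $M$ has the listed properties, then $g=M$ is admissible. Its curve is $\max_yM(\min\{1,y+\epsilon\})=M(\epsilon)$.

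② If $M(\epsilon)>t\ge0$, then $g>t$ on some window. That window omits $1$, so its length is at least $\epsilon$. Thus $\{\epsilon:M(\epsilon)>t\}\subset[0,\mu(t)]$. Integrating over $t$ gives $\int M\le\int g$, with equality for $g=M$.

③ We proceed in four steps.

*Step 1: a comparison function.* Put $m_{K+1}=m_K+L\epsilon_K$. For $t\in[m_j,m_{j+1})$ define
$$w(t)=2\epsilon_j-\frac{2(t-m_j)}L,\qquad\bar\mu(t)=n_j\,w(t),$$
and set both to zero for $t\ge m_{K+1}$.

By ①, $m_1\le L(1-\epsilon_1)$, and $m_{j+1}-m_j\le L(\epsilon_j-\epsilon_{j+1})$ for $j<K$. So all $n_j$ are positive, and $w$ is positive and nonincreasing on $[m_1,m_{K+1})$. The function $\bar\mu$ is continuous, satisfies $\bar\mu(m_j)=\ell_j$, and has slope $-2n_j/L$ on the $j$-th interval.

Let $T\in[m_1,m_{K+1}]$ satisfy $\bar\mu(T)=\ell_*$. Using $\bar\mu$ as the variable of integration gives
$$\int_{m_1}^T\frac{\bar\mu}{w}\,dt=\frac L2(\ell_1-\ell_*),\qquad\int_{m_1}^T\bar\mu\,dt=\frac L4\sum_{j=1}^K\frac{b_j^2-b_{j+1}^2}{n_j}.\tag{8}$$

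*Step 2: the level sets shrink.* Let $t\in[m_j,m_{j+1}]$ and $\theta=1-(t-m_j)/(L\epsilon_j)\in[0,1]$. Let $E$ be a component of $\{g>m_j\}$, of length $x$. By the Lipschitz condition, $E\cap\{g>t\}$ lies in an interval of length
$$\big(x-\epsilon_j(1-\theta)\big)_+\ \text{ if }0\in E,\qquad \big(x-2\epsilon_j(1-\theta)\big)_+\ \text{ otherwise}.$$
By the length bounds in Lemma A.2, this is at most $\theta x$ in both cases. Thus $\mu(t)\le\theta\mu(m_j)$.

Applying (5) at level $m_1$ gives $\mu(m_1)\le\ell_1$. Induction on $j$ now gives $\mu\le\bar\mu$ on $[m_1,\infty)$. Moreover, for $t\ge m_1$, every component of $\{g>t\}$ has length at most $w(t)$.

*Step 3: counting descents.* If $\max g\le m_1$, then (4) follows from (5). Assume that $\max g>m_1$.

We use the area formula (Evans and Gariepy, 1992, Section 3.3): for Lipschitz $g$ and Borel $S$,
$$\int_S|g'|\,dy=\int_{\mathbb R}\#\big(S\cap g^{-1}(t)\big)\,dt.$$
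Let $N(t)$ count the points where $g=t$ and $g'<0$. Then $\int N=V(g)\le\rho$.

Applied to the set where $g'$ is zero or undefined, the formula shows that almost every level avoids that set. For such a level $t>0$, the right endpoint of each component of $\{g>t\}$ is counted by $N(t)$. Therefore, almost everywhere, $N\ge1$ on $(0,m_1)$ and $N\ge\mu/w$ on $(m_1,m_{K+1})$. It follows that
$$\int_{m_1}^{m_{K+1}}\frac\mu w\,dt\le\rho-m_1 .$$

Put $\lambda=w(T)$. The factor $1-\lambda/w$ is nonnegative before $T$ and nonpositive after it. Hence
$$\begin{aligned}\int_{m_1}^{m_{K+1}}\mu\,dt&\le\int_{m_1}^{m_{K+1}}\Big(1-\frac\lambda w\Big)\mu\,dt+\lambda(\rho-m_1)\\&\le\int_{m_1}^T\Big(1-\frac\lambda w\Big)\bar\mu\,dt+\lambda(\rho-m_1)\\&=\int_{m_1}^T\bar\mu\,dt+\lambda\Big[\rho-m_1-\frac L2(\ell_1-\ell_*)\Big].\end{aligned}$$
If $\ell_*>0$, the bracket vanishes. If $\ell_*=0$, then $T=m_{K+1}$ and $\lambda=0$. Since
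$$\int_0^1 g=\int_0^1\min\{g,m_1\}+\int_{m_1}^{m_{K+1}}\mu\,dt,$$
bound (4) follows from (5) and (8).

*Step 4: equality.* Assume the divisibility condition. Start from $\min\{m_1,L(1-y)\}$, whose plateau has length $\ell_1=2\epsilon_1n_1$. At stage $j=1,\dots,K$, cut each current plateau into intervals of length $2\epsilon_j$. On each interval erect a trapezoid, possibly degenerate, with slopes $\pm L$ and height $m_{j+1}-m_j$. The tops of these trapezoids are the next plateaus.

By induction, stage $j$ produces $n_j$ trapezoids. For $j<K$, each top has length
$$\frac{\ell_{j+1}}{n_j}=2\epsilon_{j+1}\,\frac{n_{j+1}}{n_j},$$
so the next cut is possible.

Let $g$ be the minimum of $T$ and the final function. Then $\mu=\bar\mu$ almost everywhere on $(m_1,T)$. By (8), $V(g)=m_1+\frac L2(\ell_1-\ell_*)\le\rho$. So $g$ is admissible, and its integral is the right side of (4).

Finally, $\{g>m_j\}$ is contained in a union of disjoint open subintervals of $(0,1)$, each of length $2\epsilon_j$. Such a union contains no window of radius $\epsilon_j$. Hence $\mathrm{MCDP}(\epsilon_j)\le m_j$ for every $j$. ∎
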